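\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Sharp Error Estimates for Sliding Mode Observers of Set-valued Lur'e Systems with Unmatched Uncertainties and Noisy Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
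\maketitle

\begin{abstract}
We study the sliding mode observer of Adly, Huang and Le for set-valued Lur'e systems, under their passivity condition and with the switching gain doubled. Their error estimate requires an exact output and depends on the amplitude of the part $\xi_2$ of the uncertainty outside the observation subspace. We allow measurement noise and replace this amplitude by the integrals of $\xi_2$ over short intervals. If $\eta$ bounds these integrals and the noise, the asymptotic error is $O(\eta)$ whenever the maximal monotone feedback is componentwise, piecewise polyhedral or Lipschitz. For an arbitrary maximal monotone feedback it is $O(\eta+\sqrt\eta)$, provided that the feedback signal has a known bound at which the observer is truncated. Exact estimation is therefore possible even when $\xi_2$ does not tend to zero. We also prove lower bounds for arbitrary estimators: the square root cannot be improved, the bound on the feedback signal cannot be dropped, and for Lipschitz feedback the integral condition is necessary if matched uncertainties are to be rejected. Finally, for bounded $\xi_2$ and exact outputs, we find the smallest closed convex symmetric attractive set that can be guaranteed for all systems with given Lyapunov matrix, output matrix and dissipation constant.
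\end{abstract}

\noindent\textbf{Keywords.} Sliding mode observer; set-valued Lur'e systems; unmatched uncertainties; measurement noise; attractive set

\smallskip
\noindent\textbf{AMS Subject Classification.} 34A60, 47H05, 93B12, 93B53

\section{Introduction}

Dry friction, unilateral contact and ideal diodes are described by monotone graphs rather than by functions. Closing a linear system with such a graph gives a set-valued Lur'e system, a class of differential inclusions surveyed in \cite{bt}. Usually only part of the state is measured, and the rest must be reconstructed by an observer in spite of errors in the model.

Building on the circle criterion design of Arcak and Kokotovi\'c \cite{ak}, Brogliato and Heemels \cite{bh} obtained Luenberger-like observers for these systems from a passivity condition. Huang, Han, Cai and Liu \cite{hu} added an unknown constant parameter. Le \cite{le} and Adly and Le \cite{al} used a sliding mode term to reject time-varying uncertainties which are \emph{matched}, that is, which lie in the observation subspace $\cO={\rm Im}(P^{-1}F^T)$. Here $F$ is the output matrix and $P$ is the Lyapunov matrix. Adly, Huang and Le \cite{ahl} then considered, with $\nu=0$, the system
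\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+f(x,u)+\xi(t),\\[1mm]
\omega\in-\cF(Cx),\\[1mm]
y=Fx+\nu(t),
\end{array}\right.
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, $F\in\R^{p\times n}$, the operator $\cF$ is maximal monotone, $f$ is Lipschitz in $x$, $u$ is a known input, and the uncertainty $\xi$ may point in any direction. Their main result \cite[Theorem 2]{ahl} bounds the error in terms of a majorant of $\|\xi_2(t)\|$, where $\xi_2$ is the component of $\xi$ orthogonal to $\cO$. It gives an exact observer when this majorant tends to zero. They also ask how far the attractive set of the error can be reduced.

A bound by the amplitude of $\xi_2$ cannot distinguish a fast vibration from a constant load. It also says nothing about the noise $\nu$, which enters the arguments of both discontinuous terms of the observer. Other approaches address these points under different hypotheses. Observers based on differentiators \cite{ka,lev} treat unmatched inputs confined to suitable directions, under relative degree conditions. Noise estimates for circle criterion observers are given in \cite{cho} and, in combination with sliding modes, in \cite{an}; they concern single-valued continuous nonlinearities and use a slope restriction or H\"older continuity.

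Our idea is to measure $\xi_2$ by
\begin{equation}\label{window}
[\xi_2](t):=\sup_{t-1\le a\le b\le t}\Big\|\int_a^b\xi_2(s)\,ds\Big\|,
\end{equation}
where $\xi_2=0$ for negative times, and to replace the quadratic Lyapunov function by the distance to a convex set adapted to the discontinuities. We keep the structural assumptions and the observer of \cite{ahl}, with twice the switching gain, and obtain the following results (Theorems \ref{main} and \ref{lower}).
\begin{itemize}
\item For a class of operators that we call \emph{acute}, the error is linear in $[\xi_2]+\|\nu\|$. This class contains all componentwise, all piecewise polyhedral and all Lipschitz maximal monotone operators. The constant does not depend on the switching gain, and one constant serves for all componentwise operators, however steep or discontinuous.
\item For any maximal monotone $\cF$, a truncated observer satisfies a square root estimate if $\omega$ has a known bound. In general no estimator has a better exponent, and without a bound on $\omega$ there may be no exact estimator although $[\xi_2](t)\to0$.
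\item In both cases the observer is exact as soon as $[\xi_2](t)+\|\nu(t)\|\to0$. For Lipschitz $\cF$ and $\nu=0$, this condition is also necessary.
\item For bounded $\xi_2$ and $\nu=0$, an explicit ellipsoid in $\ker F$ attracts the error of a corrected estimate when the gain tends to infinity. It is the smallest closed convex symmetric set that any estimator can guarantee over the systems with the same Lyapunov data. This answers the question of \cite{ahl} for that class, and corrects the attractive set stated there (Example \ref{ex2}).
\end{itemize}

Several ingredients come from other subjects. For ordinary differential equations, the condition $[\xi_2](t)\to0$ goes back to Strauss and Yorke \cite{sy}. Square root estimates in terms of an integrated input are classical for sweeping processes and reflection problems \cite{mo,ta}. Linear estimates are known for reflection in a polyhedron \cite{di,kr} and for subgradient flows of convex functions with finitely many affine pieces \cite{stg}, while they fail for general convex gradient flows \cite{sg}. We take the use of an auxiliary convex set from Dupuis and Ishii \cite{di}. Its construction from a hierarchy of subspaces follows the Lyapunov function used for the polyhedral stop operator in \cite{kr}; see also \cite{me}. What we add is a version of this set for circular cones, which handles the vector $\Sign$ term together with the matched uncertainty, and a decomposition of increments which covers piecewise polyhedral operators that have no potential.

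Section 2 contains the auxiliary results. Section 3 gives the error estimates, followed by the lower bounds. Two examples are worked out in Section 4, and Section 5 concludes.

\section{Notations and mathematical background}

The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to the Euclidean structure. For a symmetric matrix $P>0$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, we put $\ip{a}{b}_P=\ip{Pa}{b}$ and write $\|\cdot\|_P$ and $\dist_P$ for the associated norm and distance. We set $\Sign(a)=a/\|a\|$ for $a\ne0$, and $\Sign(0)$ is the closed unit ball.

An operator $\cF:\R^m\rightrightarrows\R^m$ is monotone if $\ip{v-v'}{s-s'}\ge0$ whenever $v\in\cF(s)$ and $v'\in\cF(s')$. It is maximal monotone if it has no proper monotone extension. We use the following standard facts \cite{br}. Every monotone operator has a maximal monotone extension. A maximal monotone operator has a closed graph and convex values, the closure of its domain is convex, it is locally bounded in the interior of its domain, and it is onto if its domain is bounded. The sum of two such operators is maximal monotone if the domain of one meets the interior of the domain of the other.

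We need a variant of Gronwall's inequality.

\begin{lemma}\label{gron}
Let $r\ge0$ with $r^2$ absolutely continuous on $[0,T]$, and let $a,b\in L^1(0,T)$ be nonnegative. If $\frac12(r^2)'\le-\alpha r^2+ar+b$ almost everywhere, then
\[
r(T)\le \E^{-\alpha T}r(0)+\int_0^T\E^{-\alpha(T-s)}a(s)\,ds+\Big(2\int_0^T\E^{-2\alpha(T-s)}b(s)\,ds\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $\tau>0$, the function $\psi(t)=\tau+\E^{2\alpha t}r(t)^2+2\int_t^T\E^{2\alpha s}b(s)\,ds$ satisfies $(\sqrt\psi)'\le\E^{\alpha t}a(t)$. Integrate and let $\tau\to0$.
\end{proof}

\begin{definition}\label{acute}
A monotone operator $\cF$ is called \emph{acute} if there are $\ell\ge0$, $\theta\in(0,1)$ and finitely many matrices $T_j\in\R^{m_j\times m}$, $j\ge1$, with the following property. Whenever $v\in\cF(s)$, $v'\in\cF(s')$ and $d=s-s'$, one can write $v-v'=w_0+\sum_{j\ge1}T_j^Tw_j$ with
\[
\|w_0\|\le\ell\|d\|,\qquad \ip{w_0}{d}\ge0,\qquad \ip{w_j}{T_jd}\ge\theta\|w_j\|\,\|T_jd\|\quad(j\ge1).
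\]
\end{definition}

No bound is imposed on $w_j$ for $j\ge1$. When $T_j$ is a single row, the last condition just says that $w_j\,T_jd\ge0$.

\begin{lemma}\label{class}
A maximal monotone operator $\cF$ is acute in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] it is componentwise, i.e., $\cF(s)=\cF_1(s_1)\times\dots\times\cF_m(s_m)$, which is automatic if $m=1$; the data $(\ell,\theta,T_j)$ then depend only on $m$;
\item[{\rm(ii)}] it is Lipschitz, i.e., single-valued and Lipschitz continuous on $\R^m$;
\item[{\rm(iii)}] it is piecewise polyhedral, i.e., its graph is a finite union of closed convex polyhedra.
\end{enumerate}
Moreover, finite sums of acute operators are acute.
\end{lemma}

\begin{proof}
In (i) take $w_0=0$ and the rows of the identity as the $T_j$. In (ii) take $w_0=v-v'$. For a sum, add the decompositions.

In (iii), let $\Gamma_i$ be the polyhedra and put $\Gamma_i(s)=\{v:(s,v)\in\Gamma_i\}$. The normals of the inequalities defining $\Gamma_i(s)$ do not depend on $s$. Hence only finitely many cones occur as cones of feasible directions of the sets $\Gamma_i(s)$, and each is finitely generated. Let $\mathcal D=-\mathcal D$ be a finite set containing generators of all these cones, and take the rows $g^T$, $g\in\mathcal D$, as the $T_j$. Let $Q(d)$ be the convex cone generated by $\{g\in\mathcal D:\ip{g}{d}\ge0\}$. It suffices to find an admissible $w_0$ with $v-v'-w_0\in Q(d)$.

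We first claim that, for any $\bar s$ and $a,b\in\cF(\bar s)$,
\begin{equation}\label{jump}
a-b\in Q(d)\quad\text{if $a$ maximizes or $b$ minimizes $\ip{\cdot}{d}$ on $\cF(\bar s)$.}
\end{equation}
Suppose that $a$ is a maximizer. Since $\cF(\bar s)$ is convex, some $\Gamma_i(\bar s)$ contains $a+(b-a)/l$ for infinitely many integers $l\ge1$, and hence contains $a$. Thus $b-a$ is a feasible direction of $\Gamma_i(\bar s)$ at $a$. Every such direction $g$, in particular every generator, satisfies $\ip{g}{d}\le0$. So $a-b\in Q(d)$. The other case follows by exchanging $a$ and $b$ and replacing $d$ by $-d$.

If $d=0$, then \eqref{jump} applies directly, with $w_0=0$. Let $d\neq0$. The domain of $\cF$ is a finite union of polyhedra, so it is closed and therefore convex. We can thus divide $[s',s]$ by consecutive distinct points $s'=s^0,\dots,s^N=s$ such that each $[s^{l-1},s^l]$ lies in the domain of a single $\Gamma_i$. By Hoffman's error bound \cite{ho}, the distance to a nonempty polyhedron is at most a constant, depending only on the normals, times the violation of its inequalities. Hence there are $a_l\in\Gamma_i(s^{l-1})$ and $b_l\in\Gamma_i(s^l)$ with $\|b_l-a_l\|\le\ell\|s^l-s^{l-1}\|$, where $\ell$ depends only on $\cF$.

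The segment from $(s^{l-1},a_l)$ to $(s^l,b_l)$ lies in the graph. Monotonicity gives $\ip{a_l+\tau(b_l-a_l)-a}{d}\ge0$ for all $a\in\cF(s^{l-1})$ and $\tau\in(0,1]$. Letting $\tau\to0$ shows that $a_l$ maximizes $\ip{\cdot}{d}$ on $\cF(s^{l-1})$. In the same way $b_l$ minimizes it on $\cF(s^l)$. The vector $w_0=\sum_l(b_l-a_l)$ satisfies $\|w_0\|\le\ell\|d\|$ and $\ip{w_0}{d}\ge0$, and by \eqref{jump}
\[
v-v'-w_0=(a_1-v')+\sum_{l=1}^{N-1}(a_{l+1}-b_l)+(v-b_N)\in Q(d).\qedhere
\]
\end{proof}

The next lemma converts angle conditions that hold up to a small offset into exact sign conditions.

\begin{lemma}\label{set}
Let $P>0$, $\theta\in(0,1)$ and finitely many matrices $H_j\in\R^{m_j\times n}$ be given. There is a compact convex set $Z\subset\R^n$ containing $0$ with the following property. Let $\rho\ge0$ and $v\in\R^n$, and write $v=\rho z+h$, where $z\in Z$ and $\rho z$ is the projection of $v$ onto $\rho Z$ for $\|\cdot\|_P$. Then, for every $j$ and all $q,w\in\R^{m_j}$ with $\|q\|\le\rho$,
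\[
\ip{w}{H_jv+q}\ge\theta\|w\|\,\|H_jv+q\|\quad\Longrightarrow\quad\ip{w}{H_jh}\ge0.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the finite family consisting of $\R^n$ and all intersections of the kernels of the $H_j$. For $S\in\mathcal L$, let $\Pi_S$ be the $P$-orthogonal projector onto $S$. Choose $\mu,\sigma>0$ such that
\[
\sigma\dist_P(s,S\cap\ker H_j)\le\|H_js\|\le\mu\|s\|_P\qquad\text{for all $j$, $S\in\mathcal L$, $s\in S$.}
\]
Put $\gamma_0=0$, $\gamma_{i+1}=\gamma_i+(\mu\gamma_i+1)/(\theta\sigma)$, $R=\gamma_n+1$ and
\[
Z=\big\{z:\ \|\Pi_Sz\|_P^2\le R^2-\gamma_{\codim S}^2\ \text{ for all }S\in\mathcal L\big\}.
\]
The constraints are convex and hold strictly at $0$. The one for $S=\R^n$ reads $\|z\|_P\le R$.

The case $\rho=0$ is trivial, so by scaling we may take $\rho=1$. The Karush--Kuhn--Tucker conditions show that $h$ is a nonnegative combination of the vectors $\Pi_Sz$, where $S$ ranges over the constraints active at $z$. Fix $j$ and put $a=H_jz+q$. Let $S$ be active, of codimension $i$, and let $s=\Pi_Sz$. Then $\|z-s\|_P^2=\|z\|_P^2-\|s\|_P^2\le\gamma_i^2$. If $H_js\ne0$, the subspace $S'=S\cap\ker H_j\in\mathcal L$ has codimension at least $i+1$, so
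\[
\dist_P(s,S')^2=\|s\|_P^2-\|\Pi_{S'}z\|_P^2\ge\gamma_{i+1}^2-\gamma_i^2\ge(\gamma_{i+1}-\gamma_i)^2.
\]
Consequently
\[
\|a-H_js\|\le\mu\gamma_i+1=\theta\sigma(\gamma_{i+1}-\gamma_i)\le\theta\|H_js\|.
\]
Hence $a\ne0$, and the angle between $a$ and $H_js$ is at most $\arcsin\theta$.

We may assume that $H_jh\ne0$ and $w\ne0$. Circular cones of half-angle $\arcsin\theta$ are convex and pointed. So the angle between $H_jh$ and $a$ is at most $\arcsin\theta$. For the same reason $a+H_jh=H_jv+q$ is nonzero and makes an angle at most $\arcsin\theta$ with $H_jh$. By hypothesis, it makes an angle at most $\arccos\theta$ with $w$. The angle between $w$ and $H_jh$ is therefore at most $\pi/2$.
\end{proof}

\section{Sliding mode observer and the convergence analysis}

The first three assumptions are those of \cite{ahl}. The fourth requires neither continuity of $\xi$ nor a bound on $\xi_2$, and allows noise.

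\medskip
\noindent\textbf{Assumption 1:} $\cF:\R^m\rightrightarrows\R^m$ is maximal monotone.

\medskip
\noindent\textbf{Assumption 2:} $\|f(x_1,u)-f(x_2,u)\|\le L_f\|x_1-x_2\|$ for all $x_1,x_2,u$. We consider inputs for which $f(x,u(\cdot))$ is locally integrable for each $x$.

\medskip
\noindent\textbf{Assumption 3:} For some $\epsilon>0$, $P=P^T>0$, $L\in\R^{n\times p}$ and $K\in\R^{m\times p}$,
\begin{gather}
P(A-LF)+(A-LF)^TP+2L_f\|P\|I+2\epsilon I\le0,\label{lmi}\\
H:=B^TP=C-KF.\label{pbc}
\end{gather}

\noindent\textbf{Assumption 4:} The uncertainty is locally integrable and $\xi=P^{-1}F^T\xi_1+\xi_2$, where $\xi_2(t)\in\cO^\perp$ and $\|\xi_1(t)\|\le\kappa_1(t)$ for a known locally integrable function $\kappa_1$. The noise $\nu$ is measurable and locally bounded.

\medskip
With $e_y=F\tilde x-y$, the observer of \cite{ahl} is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\tilde x}\in A\tilde x+B\tilde\omega-Le_y+f(\tilde x,u)-P^{-1}F^T\Big(\kappa\Sign(e_y)+\dfrac{\kappa_3e_y}{\|e_y\|^2+\delta}\Big),\\[3mm]
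\tilde\omega\in-\cF(C\tilde x-Ke_y).
\end{array}\right.
\end{equation}
We take $\delta>0$ and locally integrable gains $\kappa\ge2\kappa_1$ and $\kappa_3\ge0$. Solutions of \eqref{sys} and \eqref{obs} are locally absolutely continuous on $[0,\infty)$, with locally integrable $\omega$ and $\tilde\omega$. Our estimates hold for every pair of solutions, so uniqueness plays no role.

\begin{remark}\label{trunc}
i) If $\dom\cF=\R^m$, then \eqref{obs} has a solution from every initial state. Its right-hand side is measurable in $t$, upper semicontinuous in $\tilde x$ and locally integrably bounded, with nonempty compact convex values, so local solutions exist \cite{de}. Since $C\tilde x-Ke_y=H\tilde x+Ky$, monotonicity gives $\ip{B\tilde\omega}{\tilde x}_P\le\|H\tilde x\|\sup\|\cF(Ky)\|$. The remaining terms grow at most linearly, which excludes blow-up.

ii) Let $\cF$ be any maximal monotone operator, and suppose that $\|\omega(t)\|<M$ almost everywhere for a known $M$. Put $\cF_M=(\cF^{-1}+N_{[-M,M]^m})^{-1}$, where $N$ denotes the normal cone. By the facts recalled in Section 2, $\cF_M$ is maximal monotone, has domain $\R^m$ and takes its values in $[-M,M]^m$. Moreover $\omega\in-\cF_M(Cx)$. We may therefore replace $\cF$ by $\cF_M$ in both \eqref{sys} and \eqref{obs}. This \emph{truncated observer} has solutions, and $\|\tilde\omega-\omega\|\le(1+\sqrt m)M$. If $\cF$ is componentwise or piecewise polyhedral, so is $\cF_M$.
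\end{remark}

Put $e=\tilde x-x$, $V(t)=\|e(t)\|_P^2$, $\alpha=\epsilon/\lambda_{\max}$ and
\[
\Lambda(t)=0\ \text{ if $\cF$ is acute},\qquad
\Lambda(t)=\int_0^t\E^{-\alpha(t-s)}\|\tilde\omega(s)-\omega(s)\|\,ds\ \text{ otherwise}.
\]
Thus $\Lambda$ is bounded for every acute operator and for every truncated observer. Let $\Pi$ be the $P$-orthogonal projector onto $\ker F$. Its kernel is $\cO$, and $I-\Pi=P^{-1}F^T(FP^{-1}F^T)^\dagger F$, where $\dagger$ denotes the pseudoinverse. For $k>0$ define
\begin{equation}\label{ell}
r_*=\frac k\epsilon\max\big\{\|Pa\|\,\|a\|_P:\ a\in\ker F,\ \|a\|\le1\big\},\qquad
\cE=\{a\in\ker F:\ \|a\|_P\le r_*\}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions 1--4 hold, let $\kappa\ge2\kappa_1$ and fix $\beta\in(0,\alpha)$. There is a constant $c$, depending only on $\beta$, on the data in Assumption 3 and, in the acute case, on $(\ell,\theta,T_j)$, such that the following holds. For every splitting $\xi_2=\zeta+\dot W$ with $W$ locally absolutely continuous, and every $t\ge0$,
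\begin{equation}\label{est}
\sqrt{V(t)}\le\sqrt{V(0)}\,\E^{-\alpha t}+\int_0^t\E^{-\alpha(t-s)}\|\zeta(s)\|_P\,ds+c\,\eta(t)+c\sqrt{\eta(t)\Lambda(t)},
\end{equation}
where $\eta(t)=\sup_{0\le s\le t}\E^{-\beta(t-s)}(\|W(s)\|+\|\nu(s)\|)$. In particular,
\begin{equation}\label{est2}
\sqrt{V(t)}\le\sqrt{V(0)}\,\E^{-\alpha t}+c\,\bar\eta(t)+c\sqrt{\bar\eta(t)\Lambda(t)},
\end{equation}
where $\bar\eta(t)=\sup_{0\le s\le t}\E^{-\beta(t-s)}([\xi_2](s)+\|\nu(s)\|)$. In addition:
\begin{enumerate}
\item[{\rm(a)}] If $\nu=0$ and $\|\xi_2(t)\|\le k$, then
\begin{equation}\label{esta}
\|e(t)\|\le\sqrt{\frac{V(0)}{\lambda_{\min}}}\,\E^{-\alpha t}+\frac{k\lambda_{\max}}{\epsilon}\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\,(1-\E^{-\alpha t}).
\end{equation}
If also $\kappa(t)\to\infty$, then $\limsup_{t\to\infty}\|e(t)\|_P\le r_*$, and the corrected estimate $\hat x=\tilde x-P^{-1}F^T(FP^{-1}F^T)^\dagger e_y$ satisfies $\dist(\hat x(t)-x(t),\cE)\to0$.

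\item[{\rm(b)}] If $\Lambda\le\bar\Lambda<\infty$ and $\eta_\infty:=\limsup_{t\to\infty}([\xi_2](t)+\|\nu(t)\|)<\infty$, then
\[
\limsup_{t\to\infty}\|e(t)\|\le c\,\eta_\infty+c\sqrt{\eta_\infty\bar\Lambda}.
\]
Hence the observer is exact when $\eta_\infty=0$. If $\cF$ is Lipschitz and $\nu=0$, then $e(t)\to0$ if and only if $[\xi_2](t)\to0$.

\item[{\rm(c)}] If $\Lambda$ is bounded and $[\xi_2](t)+\|\nu(t)\|\le k\E^{-at}$ for some $k,a>0$, then $e(t)\to0$ exponentially.

\item[{\rm(d)}] If $\cF$ is acute, $\nu=0$ and $[\xi_2]\in L^q(0,\infty)$ with $1\le q\le\infty$, then
\[
\|e\|_{L^q(0,\infty)}+\|e\|_{L^\infty(0,\infty)}\le c\,\big(\|e(0)\|+\|[\xi_2]\|_{L^q(0,\infty)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The value of $c$ may change from line to line. Put $G(a)=(A-LF)a+f(a,u(t))$. By Assumption 2 and \eqref{lmi}, for all $a,h\in\R^n$,
\begin{equation}\label{diss}
\ip{G(a+h)-G(a)}{h}_P\le-\epsilon\|h\|^2\le-\alpha\|h\|_P^2.
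\end{equation}
Since $e_y=Fe-\nu$, the function $v=e+W$ satisfies, almost everywhere,
\begin{equation}\label{err}
\dot v=G(\tilde x)-G(x)+L\nu-Bw-P^{-1}F^Tw_y-\zeta,
\end{equation}
where $w=\omega-\tilde\omega$ and $w_y\in\kappa\Sign(e_y)+\kappa_3e_y/(\|e_y\|^2+\delta)+\xi_1$. By \eqref{pbc}, $w$ is an increment of $\cF$ corresponding to the increment
\[
d=(C\tilde x-Ke_y)-Cx=He+K\nu
\]
of its argument. If $e_y\ne0$, then $w_y=\hat\kappa e_y/\|e_y\|+\xi_1$ with $\hat\kappa\ge\kappa\ge2\|\xi_1\|$, so $\ip{w_y}{e_y}\ge\hat\kappa\|e_y\|/2$ and $\|w_y\|\le3\hat\kappa/2$. Hence, whether or not $e_y=0$,
\begin{equation}\label{cone}
\ip{w_y}{e_y}\ge\tfrac13\|w_y\|\,\|e_y\|,\qquad \ip{w_y}{e_y}\ge\tfrac\kappa2\|e_y\|.
\end{equation}

\emph{The Lyapunov function.} If $\cF$ is acute, let $Z$ be given by Lemma \ref{set} for the matrices $F$ and $T_jH$ and the parameter $\min\{\theta,1/3\}$. Otherwise use only $F$ and $1/3$, and ignore the $T_j$ below. We have
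\begin{equation}\label{offsets}
e_y=Fv-(FW+\nu),\qquad T_jd=T_jHv+T_j(K\nu-HW).
\end{equation}
Choose $c_0\ge1$, depending only on the matrices, such that the last term of each identity has norm at most $c_0(\|W\|+\|\nu\|)$. Fix $T>0$ and set
\[
\rho(t)=c_0\,\eta(T)\,\E^{\beta(T-t)},\qquad 0\le t\le T,
\]
so that $c_0(\|W\|+\|\nu\|)\le\rho$ on $[0,T]$. Write $v(t)=\rho(t)z(t)+h(t)$ as in Lemma \ref{set}. Since $e-h=\rho z-W$ and $Z$ is bounded,
\begin{equation}\label{close}
\|e-h\|\le c\rho,\qquad\|d-Hh\|\le c\rho.
\end{equation}
For $\rho>0$, the function $\frac12\dist_P(v,\rho Z)^2=\frac12\rho^2\dist_P(v/\rho,Z)^2$ is $C^1$ in $(v,\rho)$. Its $P$-gradient in $v$ is $h$, and its derivative in $\rho$ is $-\ip{h}{z}_P$. Thus $\|h\|_P^2$ is absolutely continuous and
\begin{equation}\label{der}
\frac12\frac{d}{dt}\|h\|_P^2=\ip{\dot v+\beta\rho z}{h}_P.
\end{equation}
This also holds if $\eta(T)=0$, since then $\rho=0$ and $h=v$.

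\emph{The terms of \eqref{err}.} We insert $G(x+h)$ and use \eqref{diss}, \eqref{close} and the Lipschitz continuity of $G$ to get
\[
\ip{G(\tilde x)-G(x)+L\nu+\beta\rho z}{h}_P\le-\alpha\|h\|_P^2+c\rho\|h\|_P.
\]
By \eqref{cone}, \eqref{offsets} and Lemma \ref{set},
\[
\ip{P^{-1}F^Tw_y}{h}_P=\ip{w_y}{Fh}\ge0.
\]
Next, $\ip{Bw}{h}_P=\ip{w}{Hh}$. For any monotone $\cF$ we have $\ip{w}{d}\ge0$, so \eqref{close} gives
\[
-\ip{w}{Hh}\le\ip{w}{d-Hh}\le c\rho\|w\|.
\]
If $\cF$ is acute, decompose $w=w_0+\sum_jT_j^Tw_j$ at the time considered. Lemma \ref{set} and \eqref{offsets} give $\ip{w_j}{T_jHh}\ge0$ for $j\ge1$, and therefore
\[
-\ip{w}{Hh}\le-\ip{w_0}{Hh}\le\ip{w_0}{d-Hh}\le c\rho\|d\|\le c\rho\|h\|_P+c\rho^2.
\]
Substituting in \eqref{der}, we obtain
\[
\frac12\frac{d}{dt}\|h\|_P^2\le-\alpha\|h\|_P^2+(\|\zeta\|_P+c\rho)\|h\|_P+b,
\]
with $b=c\rho^2$ in the acute case and $b=c\rho\|w\|$ otherwise.

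\emph{Integration.} Since $\beta<\alpha$,
\[
\int_0^T\E^{-\alpha(T-s)}\rho(s)\,ds\le c\,\eta(T),\qquad
\int_0^T\E^{-2\alpha(T-s)}b(s)\,ds\le c\,\eta(T)^2+c\,\eta(T)\Lambda(T).
\]
By \eqref{close}, $\|e(T)\|_P\le\|h(T)\|_P+c\,\eta(T)$ and $\E^{-\alpha T}\|h(0)\|_P\le\E^{-\alpha T}\|e(0)\|_P+c\,\eta(T)$. Lemma \ref{gron} now gives \eqref{est} at $t=T$. To obtain \eqref{est2}, choose
\[
\zeta(t)=\int_{t-1}^t\xi_2(s)\,ds,\qquad W(t)=\int_0^1\!\!\int_{t-\tau}^t\xi_2(s)\,ds\,d\tau.
\]
Then $\xi_2=\zeta+\dot W$, and both $\|\zeta(t)\|$ and $\|W(t)\|$ are at most $[\xi_2](t)$. Hence $\eta\le\bar\eta$, and the integral in \eqref{est} is at most $c\,\bar\eta(t)$.

\medskip
\noindent(a) Take $W=0$ and $\zeta=\xi_2$. Then $\eta=0$ and $\|\zeta\|_P\le k\sqrt{\lambda_{\max}}$, so \eqref{est} gives \eqref{esta}. By \eqref{diss}--\eqref{cone} and monotonicity,
\[
\tfrac12\dot V\le\psi(e)-\tfrac\kappa2\|Fe\|,\qquad\text{where }\ \psi(a)=-\epsilon\|a\|^2+k\|Pa\|.
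\]
The definition of $r_*$ gives
\begin{equation}\label{psi}
\psi(a)\le-\epsilon\|a\|^2\big(1-r_*/\|a\|_P\big)\qquad\text{for }a\in\ker F\setminus\{0\}.
\end{equation}
Let $r>r_*$, and let $\Sigma$ be the compact set where $r\le\|a\|_P\le r+\sup_t\|e(t)\|_P$. The open sets $\{a:\psi(a)<N\|Fa\|\}$ increase with $N$ and cover $\Sigma$ by \eqref{psi}, so one of them contains $\Sigma$. As $\kappa(t)\to\infty$, there is $\gamma>0$ such that $\dot V\le-\gamma$ for almost all large $t$ with $V(t)\ge r^2$. Hence $V(t)\le r^2$ for all large $t$. Finally $\hat x-x=\Pi e\in\ker F$ and $\|\Pi e\|_P\le\|e\|_P$.

\medskip
\noindent(b) The function $[\xi_2]+\|\nu\|$ is locally bounded, so $\limsup_{t\to\infty}\bar\eta(t)\le\eta_\infty$, and \eqref{est2} applies. For the converse, let $\cF$ be Lipschitz and $\nu=0$. Apply $\Pi$ to \eqref{err} with $W=0$. The switching term disappears, and $\|\Pi\dot e+\Pi\xi_2\|\le c'\|e\|$ for some constant $c'$. Since $\Pi$ is injective on $\cO^\perp$, integration gives $[\xi_2](t)\le c''\sup_{[t-1,t]}\|e\|$ for $t\ge1$.

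\medskip
\noindent(c) Here $\bar\eta(t)\le k\E^{-\min\{a,\beta\}t}$, and \eqref{est2} applies.

\medskip
\noindent(d) An integral of $\xi_2$ over a subinterval of $[s-1,s-\frac12]$ has norm at most $[\xi_2](\tau)$ for every $\tau\in[s-\frac12,s]$. The same is true for subintervals of $[s-\frac12,s]$ and $\tau\in[s,s+\frac12]$. Therefore $[\xi_2](s)\le2\int_{s-1/2}^{s+1/2}[\xi_2](\tau)\,d\tau$, and
\[
\bar\eta(t)\le2\E^{\beta/2}\int_0^{t+1/2}\E^{-\beta(t-\tau)}[\xi_2](\tau)\,d\tau.
\]
This is a convolution with a kernel in $L^1\cap L^\infty$. The claim follows from Young's inequality and \eqref{est2} with $\Lambda=0$.
\end{proof}

\begin{remark}\label{comments}
i) For $W=0$ and $\nu=0$, the last two terms of \eqref{est} vanish for every maximal monotone $\cF$. We recover the main estimate of \cite[Theorem 2]{ahl}, and thus parts (b)--(d) of that theorem, with the factor $\lambda_{\max}/\sqrt{\lambda_{\min}}$ lowered to $\sqrt{\lambda_{\max}}$. In this case, and also whenever $p=1$, the proof of \eqref{est} needs only $\ip{w_y}{e_y}\ge0$, so the original gain $\kappa=\kappa_1$ suffices.

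ii) The constant $c$ does not depend on $\kappa$, $\kappa_3$ or $\delta$. If $\xi_1$ is bounded by an unknown constant, one can take $\kappa(t)=t$ and apply the theorem from some time on. The asymptotic bounds are unchanged.

iii) To avoid chattering, $\Sign(e_y)$ may be replaced by $e_y/\max\{\|e_y\|,\delta_0\}$ with $\delta_0>0$. Then \eqref{est} and \eqref{est2} hold with $\|\nu\|+\delta_0$ in place of $\|\nu\|$. Indeed, when $\|e_y\|\le\delta_0$ we apply Lemma \ref{set} with $q=-Fv$, and its hypothesis holds trivially. For acute $\cF$, a boundary layer thus costs $O(\delta_0)$, whereas the usual quadratic analysis gives $O(\sqrt{\delta_0})$ (compare \cite{ch}).

iv) The converse in (b) does not extend to every set-valued $\cF$, because friction can absorb a persistent force. All solutions of $\dot z\in-z-\Sign(z)+\frac12$ tend to zero.
\end{remark}

We now compare \eqref{obs} with all other ways of estimating the state.

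\begin{definition}
An \emph{estimator} for \eqref{sys} is any map that assigns a function $\hat x:[0,\infty)\to\R^n$ to each pair of signals $(u,y)$. It may depend on $A,B,C,F,f,\cF$ and on the bounds imposed on $\xi$ and $\nu$. It need not be causal or finite-dimensional.
\end{definition}

\begin{theorem}\label{lower}
\begin{enumerate}
\item[{\rm(a)}] Fix $P>0$, $\epsilon,k>0$ and $F$ with $0<{\rm rank}\,F<n$. There is a constant $\kappa_1$ with the following property. If a nonempty closed convex set $\Omega=-\Omega$ does not contain $\cE$, there is a system satisfying Assumptions 1--3 with these $P,F,\epsilon$ for which no estimator achieves $\dist(\hat x(t)-x(t),\Omega)\to0$ on all solutions with $\nu=0$, continuous $\xi$, $\|\xi_1\|\le\kappa_1$ and $\|\xi_2\|\le k$.

\item[{\rm(b)}] Let Assumptions 1--3 hold with $\cF$ Lipschitz, and let $\nu=0$. There is $c_1>0$ such that every estimator whose error tends to zero for all bounded uncertainties with values in $\cO$ satisfies
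\[
\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge c_1\limsup_{t\to\infty}\,[\xi_2](t)
\]
on every solution with bounded $\xi$.

\item[{\rm(c)}] There is a system satisfying Assumptions 1--3 such that, for every $\eta_0\in(0,2/9]$ and every estimator,
\[
\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge\tfrac16\sqrt{\eta_0}
\]
on some solution with $\nu=0$ and $[\xi_2]\le\eta_0$, and also on some solution with $\xi_2=0$ and $\|\nu\|\le\eta_0$. On these solutions $\|\omega\|<2$ and $\|\xi_1\|\le3$.

\item[{\rm(d)}] There is a system satisfying Assumptions 1--3 such that every estimator has $\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge1$ on some solution with $\nu=0$, $\xi_1=0$, $\|\xi_2\|\le2$ and $[\xi_2](t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard two-point argument: an estimator returns the same function on two solutions with the same input and output.

\medskip
\noindent(a) We let the error build up in the direction where the uncertainty is most effective, and then turn it quickly out of $\Omega$. Since $\Omega$ is closed, convex and contains $0$, there are $b\in\ker F$ with $\|b\|_P=1$ and $r_0\in(0,r_*)$ such that $rb\notin\Omega$ for all $r\ge r_0$. By \eqref{ell}, there is $a\in\ker F$ with $\|a\|_P=1$ and $r_*=k\|Pa\|/(\epsilon\|a\|^2)$. Choose $\tau>0$ so small that
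\[
r:=\frac{k\|Pa\|}{\epsilon\|a\|^2+\tau}\ge r_0.
\]
Put $\xi_*=kPa/\|Pa\|\in\cO^\perp$ and $D=\epsilon\Pi P^{-1}+\tau I$, acting on $\ker F$. Then $\ip{Dz}{z}_P=\epsilon\|z\|^2+\tau\|z\|_P^2$ and $\ip{\Pi\xi_*-rDa}{a}_P=0$. Hence there is a $P$-skew operator $J_0$ on $\ker F$ with $r(D+J_0)a=\Pi\xi_*$. Choose also a $P$-skew operator $J$ on $\ker F$, of $P$-norm at most one, and $\phi\ge0$ such that $\exp(-\phi J)a\in\{b,-b\}$.

Let $s(\cdot)\ge0$ be a smooth function which vanishes outside the intervals $[l^2,l^2+1/l]$, $l\ge1$, and has integral $\phi$ on each. Define $z(t)\in\ker F$ by
\[
\dot z=-(D+J_0+s(t)J)z+\Pi\xi_*,\qquad z(0)=0.
\]
We have $\frac12\frac{d}{dt}\|z\|_P^2\le\psi(z)$, so $\|z\|_P\le r_*$ by \eqref{psi}. Between the intervals, $z-ra$ decays exponentially, so $z(l^2)\to ra$. On the $l$th interval, the derivative of $\exp\big(J\int_{l^2}^ts\big)z(t)$ is bounded independently of $l$. Thus $z(l^2+1/l)\to r\exp(-\phi J)a\notin\Omega$.

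It remains to realize $z$ in a system of the form \eqref{sys}. Take $g\in\cO$ with $\|g\|_P=1$. For $z\in\cE$ and $s\in\R$ define
\[
\mathcal M(z+sg)=(J_0+sJ+\tau I)z+\tau^{-1}r_*^2\,s\,g.
\]
This map is monotone for $\ip{\cdot}{\cdot}_P$, because
\begin{equation}\label{rot}
\ip{sJz-s'Jz'}{z-z'}_P=(s-s')\ip{Jz'}{z-z'}_P\ge-\tau\|z-z'\|_P^2-\tau^{-1}r_*^2(s-s')^2.
\end{equation}
Let $\cF$ be a maximal monotone extension of $P\mathcal M$. Take $A=-\epsilon P^{-1}$, $B=P^{-1}$, $C=I$ and $f(x,u)=u$. Assumptions 1--3 hold with $L_f=0$, $L=0$ and $K=0$. Substitution shows that $x^\pm=\pm z+sg$ are solutions, with $\omega^\pm=-P\mathcal M(x^\pm)$, for
\[
u=\dot s\,g+s\,(\epsilon P^{-1}g+\tau^{-1}r_*^2g),\qquad
\xi^\pm=\pm\xi_*\pm(I-\Pi)(\epsilon P^{-1}z-\xi_*).
\]
They have the same output, and $\xi_2^\pm=\pm\xi_*$. The matched parts are bounded by a constant depending only on $P,F,\epsilon,k$. If both errors $\hat x-x^\pm$ approached $\Omega$, then so would their half-difference $z$, by convexity and symmetry. This is a contradiction.

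\medskip
\noindent(b) Put $\Phi(a)=Aa-B\cF(Ca)+f(a,u(t))$, which is Lipschitz in $a$. Given a solution $x$, define $\Delta(t)\in\ker F$ by
\begin{equation}\label{twin}
\dot\Delta=\Pi\big(\Phi(x+\Delta)-\Phi(x)\big)-\Pi\xi_2,\qquad\Delta(0)=0.
\end{equation}
Since $\Pi\xi=\Pi\xi_2$, the function $x'=x+\Delta$ is a solution with the same input and output as $x$, and with the uncertainty
\[
\xi'=(I-\Pi)\big(\xi+\Phi(x)-\Phi(x')\big)\in\cO.
\]
On $\ker F$ we have $A=A-LF$ and $C=B^TP$. So \eqref{diss} and monotonicity give $\frac12\frac{d}{dt}\|\Delta\|_P^2\le-\alpha\|\Delta\|_P^2+\|\xi_2\|_P\|\Delta\|_P$. Hence $\Delta$ and $\xi'$ are bounded. By hypothesis $\hat x-x'\to0$, so $\limsup\|\hat x-x\|=\limsup\|\Delta\|$. Finally, integrating \eqref{twin} and using the injectivity of $\Pi$ on $\cO^\perp$, we get $c_1[\xi_2](t)\le\sup_{[t-1,t]}\|\Delta\|$ for $t\ge1$, where $c_1>0$ depends only on the system and on $P$.

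\medskip
\noindent(c) Identify $\R^2$ with $\CC$ and write $x=(z,q,s)\in\CC\times\CC\times\R$. Take $A=-I$, $f=0$ and
\[
Fx=(q,s),\qquad Cx=(z+q,s),\qquad B^Tx=(z,s).
\]
Assumption 3 holds with $P=I$, $\epsilon=1$, $L=0$ and $K(q,s)=(q,0)$. For integers $j\ge0$ put $a_j=2^{-j}$ and $r_j=a_j^2/3$, and consider the map
\[
(r_j\varphi,a_j)\longmapsto(\ii\varphi,a_j),\qquad\varphi\in\CC,\ |\varphi|=1.
\]
It is monotone, since
\[
\ip{\ii\varphi-\ii\varphi'}{r_j\varphi-r_l\varphi'}=(r_j-r_l)\ip{\ii\varphi}{\varphi'}\ge-|r_j-r_l|\ge-(a_j-a_l)^2,
\]
where we used $a_j+a_l\le3|a_j-a_l|$ for $j\ne l$. Let $\cF$ be a maximal monotone extension.

Given $\eta_0$, let $j$ be the least index with $2r_j^2\le\eta_0$, and put $r=r_j$, $a=a_j$. Then $r\ge\sqrt{\eta_0/32}>\sqrt{\eta_0}/6$. Let $\varphi(t)=\E^{-\ii t/r}$ and $\omega^\pm=-(\pm\ii\varphi,a)$. A first pair of solutions is
\[
x^\pm=(\pm r\varphi,0,a),\qquad\xi^\pm=(\pm r\varphi,0,2a),\qquad\nu^\pm=0,
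\]
for which $[\xi_2^\pm]\le2r^2\le\eta_0$. A second pair is
\[
x^\pm=\Big(\pm\frac{r\varphi}{1+\ii r},\ \pm\frac{\ii r^2\varphi}{1+\ii r},\ a\Big),\qquad
\xi^\pm=(0,\pm r\varphi,2a),\qquad
\nu^\pm=\Big(\mp\frac{\ii r^2\varphi}{1+\ii r},\ 0\Big),
\]
for which $\xi_2^\pm=0$ and $\|\nu^\pm\|\le r^2\le\eta_0$. Both are checked using $r(\dot\varphi+\varphi)=-\ii(1+\ii r)\varphi$. In each pair $Cx^\pm=(\pm r\varphi,a)$, the output is $(0,a)$, and $\|x^+-x^-\|=2r$ at all times. So the upper limit of the error is at least $r$ on one solution of each pair.

\medskip
\noindent(d) Let $x=(z,s)\in\CC\times\R$, $Fx=s$, $A=-I$, $B=C=P=I$ and $f(x,u)=u$. Assumption 3 holds with $\epsilon=1$, $L=0$ and $K=0$. As in \eqref{rot}, the map $(z,s)\mapsto(\ii sz+z,s)$ is monotone on $\{|z|\le1\}$. Let $\cF$ be a maximal monotone extension. For $u(t)=(0,1+2t)$,
\[
x^\pm(t)=(\pm\E^{-\ii t^2/2},\,t),\qquad\xi^\pm(t)=(\pm2\E^{-\ii t^2/2},\,0)
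\]
are two solutions with the same output, at distance $2$. An integration by parts gives $[\xi_2^\pm](t)=O(1/t)$.
\end{proof}

\begin{remark}
i) Part (b) applies to each system and each uncertainty separately. For Lipschitz $\cF$, bounded $\xi$ and $\nu=0$, the observer with $\kappa(t)=t$ therefore has the least asymptotic error, up to a factor independent of $\xi$, among all estimators that reject bounded matched uncertainties. Part (a), in contrast, is a worst-case statement, and a particular system may admit a smaller attractive set.

ii) Parts (c) and (d) rely on resonance with a rotation, a mechanism also used in \cite{sg}. In (c), rotations of arbitrarily high frequency occur in a single operator while $\omega$ stays bounded. In (d), $\omega$ is unbounded.
\end{remark}

\section{Numerical examples}

All values below are computed by hand from the theorems.

\begin{example}
We take the system of \cite[Example 1]{ahl}:
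\[
A=\begin{pmatrix}-6&4&0\\7&-8&0\\0&0&-7\end{pmatrix},\quad
B=\begin{pmatrix}4\\6\\-3\end{pmatrix},\quad
f(x,u)=\begin{pmatrix}u+2\sin x_2\\2u+3\cos x_1\\-u+4\sin x_3\end{pmatrix},
\]
with $C=(8\ \ 6\ \ {-3})$, $F=(1\ \ 0\ \ 0)$ and $\cF(s)=3s+6\Sign(s)$. Assumption 3 holds with $L_f=4$, $P=I$, $L=(0\ \ 11\ \ 0)^T$, $K=4$ and $\epsilon=2$. The operator $\cF$ is acute because $m=1$.

Let $\nu=0$ and $\xi(t)=(2,\ t\sin t^3,\ 4\cos t^2)^T$. The unmatched part is unbounded, and the error bound of \cite{ahl} tends to infinity. For $0<a<b$, the second mean value theorem gives
\[
\Big|\int_a^bs\sin s^3\,ds\Big|\le\frac2{3a},\qquad\Big|\int_a^b4\cos s^2\,ds\Big|\le\frac4a.
\]
Hence $[\xi_2](t)\le5/(t-1)$ for $t>1$. By \eqref{est2} the observer is exact, with $\|e(t)\|=O(1/t)$.

For the vibration $\xi(t)=(2,\ 5\cos Nt,\ 4\sin Nt)^T$ we have $[\xi_2]\le2\sqrt{41}/N$. With noise of amplitude $\bar\nu$, the asymptotic error is $O(1/N+\bar\nu)$, uniformly in $\kappa\ge2$. The bound of \cite{ahl} requires $\bar\nu=0$ and does not tend to zero as $N\to\infty$.
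\end{example}

\begin{example}\label{ex2}
Let $P={\rm diag}(1,1,4)$, $F=(1\ \ 0\ \ 0)$, $\epsilon=k=1$ and $\nu=0$. Then $r_*=8$ and
\[
\cE=\{(0,a_2,a_3):\ a_2^2+4a_3^2\le64\}.
\]
The explicit estimate in \cite[Theorem 2(a)]{ahl} gives $\limsup\|e(t)\|\le16$, while \eqref{esta} gives $8$. Since $(0,8,0)\in\cE$, Theorem \ref{lower}(a) shows that no estimator can guarantee less than $8$ for all systems with these data.

It is also stated in \cite[Theorem 2(a)]{ahl} that $\|e(t)\|$ approaches the interval $[0,k\|P\|/\epsilon]$, which here is $[0,4]$. That statement therefore fails in general. The argument given for it shows that $V$ decreases outside a Euclidean ball, but this ball is a sublevel set of $V$ only when $P$ is a multiple of the identity. The radius must be multiplied by $\sqrt{\lambda_{\max}/\lambda_{\min}}$, as in \eqref{esta}.
\end{example}

\section{Conclusions}

Under the passivity condition of \cite{ahl}, the error of the sliding mode observer is controlled by the noise and by the short-time integrals of the unmatched uncertainty. The dependence is linear for acute operators. For general maximal monotone operators with a known bound on the feedback signal it is a square root, and no estimator improves this exponent on the whole class. For bounded unmatched uncertainties and exact outputs, the ellipsoid \eqref{ell} is the optimal closed convex symmetric attractive set for given $P$, $F$, $\epsilon$ and $k$.

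We have not optimized the constant $c$, and the radius of the set in Lemma \ref{set} may grow exponentially with the dimension. We also do not claim that acuteness is necessary for a linear estimate. A natural next step is to find the exact exponent for particular operators, such as planar Coulomb friction.

\end{document}
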